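\documentclass{scrartcl}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}
\usepackage[margin=1.25in]{geometry}

\newcommand{\surde}{\textsc{Surde}}
\newcommand{\sure}{\textsc{Sure}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cost}{\mathfrak{c}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rms}[1]{\lVert #1 \rVert_{L^2}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An Oracle Inequality for Adaptive Derivative Estimation via Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal derivative filter must be short enough to follow the signal and long
enough to suppress the noise. The \surde{} method of Murin and Ercan chooses
among $K$ lengths by minimizing Stein's unbiased risk estimate. Their main
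theorem is an oracle inequality for this choice, in probability and in
expectation, and its proof uses a Wiener chaos decomposition, a fourth-moment
calculation and the Hanson--Wright inequality. We prove the theorem, with
explicit constants, from a completed square, the triangle inequality and the
tail bound for a scalar Gaussian variable. The proof applies to every bank of
linear filters and to colored noise. A separate argument shows that for
least-squares filters the expected remainder can be made independent of $K$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Controllers and tracking systems often need the velocity of a quantity of which
they see only noisy samples. A finite impulse response (FIR) filter supplies
such an estimate cheaply, but the best filter length changes with the signal.
Murin and Ercan~\cite{murin2026} proposed \surde{}, which runs $K$ filters in
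parallel and scores them with a cost derived from Stein's unbiased risk estimate
(\sure{})~\cite{stein1981}. Their main theorem~\cite[Thm.~2]{murin2026} bounds
the expected excess risk of the selected filter by $O(\Vb\sqrt{\log K})$, where
$\Vb$ is the largest noise variance among the statistics entering the cost.

A remainder of this size already pays for the variance of every candidate, so
only the \emph{bias} of the selected filter needs to be controlled. After
completing a square, one sees that \surde{} picks an estimate that is almost the
closest to an unbiased pilot estimate. By the triangle inequality, its absolute
bias is then almost the smallest in the bank, with an error governed by $K$
\emph{linear} functions of the noise. No concentration result for quadratic
forms is required.

\subsection{Related Work}

\subsubsection{Oracle Inequalities for \sure{}}

The only earlier proof of this theorem that we know is the original
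one~\cite[App.~B]{murin2026}, which shows that every cost concentrates around
its mean. For the related problem of estimating a Gaussian mean vector, Cauchois,
Ali and Duchi~\cite{cauchois2021} analyze \sure{} selection through
sub-exponential bounds for quadratic forms and a peeling argument. Bellec and
Zhang~\cite{bellec2018} use a second-order Stein formula.

\subsubsection{Selection Against a Pilot Estimate}

Both of our algebraic steps are known in other settings. Writing an unbiased risk
estimate as a squared residual plus a covariance penalty goes back to
Mallows~\cite{mallows1973}. For a low-dimensional target with an unbiased pilot,
this form appears in Rothenh\"ausler~\cite[Eq.~(3)]{rothenhausler2020}. When the
variances are known, his criterion selects the same candidate as \surde{}. The
focused information criterion~\cite{claeskens2003} is an earlier relative.
Applying the triangle inequality to the candidate nearest a pilot is the standard
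argument of minimum-distance estimation~\cite{devroye2001}; a recent version is
Wang's~\cite[Lemma~C.1]{wang2023}. Our observation is that these two steps
replace the concentration analysis in~\cite{murin2026}.

\subsubsection{Ordered Families of Estimators}

Remainders that do not depend on the number of candidates were obtained for
ordered linear smoothers by Kneip~\cite{kneip1994} and by Bellec and
Yang~\cite{bellec2019}. Those results concern a mean vector in white noise.
Theorem~\ref{thm:ls} below is a counterpart for a single derivative value in
stationary noise.

\subsection{Main Contributions}

\paragraph{An elementary proof}
We prove all three assertions of~\cite[Thm.~2]{murin2026}, with explicit
constants (Theorem~\ref{thm:oracle}). The whole argument is
Appendix~\ref{app:oracle}, and it uses no result from~\cite{murin2026}.

\paragraph{Two complements}
For least-squares filters we remove $K$ from the bound in expectation
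(Theorem~\ref{thm:ls}). We also show that the completed square bounds the error
of the soft-combined estimate. Theorem~\ref{thm:oracle} relies on neither.

\subsection{Organization}

Section~\ref{sec:preliminaries} recalls the model and the cost.
Section~\ref{sec:oracle} states the results and compares the two proofs, and
Section~\ref{sec:conclusion} closes with an open question. The appendices contain
the proofs and two examples concerning the constants.

\section{Problem Formulation and Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

We keep the symbols of~\cite{murin2026} where possible. Logarithms are natural,
and $\rms{X}=(\E\{X^2\})^{1/2}$. For $n\ge1$, the $n$-th derivative of a sequence
is the normalized backward difference
$x^{(n)}_j=\frac{1}{n!}\sum_{i=0}^{n}(-1)^i\binom{n}{i}x_{j-i}$.

\subsection{Signal Model}

Fix a time $k$. The available record is
\begin{equation}
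  y_j=x_j+w_j,\qquad j=0,\dots,k,
\end{equation}
where the signal $(x_0,\dots,x_k)$ is deterministic and $\{w_j\}$ is a zero-mean
stationary Gaussian process with known covariance. The target is
$\theta\triangleq x^{(n)}_k$. As in~\cite{murin2026}, the derivative is taken to
be constant over the $N_0\ge1$ most recent samples:
\begin{equation}
  x^{(n)}_k=x^{(n)}_{k-1}=\dots=x^{(n)}_{k-N_0+1}.
  \label{eq:constant}
\end{equation}

\subsection{Derivative Filters}

Let $\cN=\{N_1<\dots<N_K\}$ be the candidate lengths, with $N_0+n\le N_1$ and
$N_K\le k+1$. Each $N\in\cN$ has a deterministic filter $\mathbf{v}(N)$ and an
estimate $e(N)=\mathbf{v}(N)^T\mathbf{y}_k(N)$, where $\mathbf{y}_k(N)$ holds the
last $N$ observations. Its bias, variance and risk are
\begin{equation}
  b(N)=\E\{e(N)\}-\theta,\qquad V(N)=\Var\{e(N)\},\qquad R(N)=b^2(N)+V(N).
\end{equation}
The filters used in~\cite{murin2026} are the \emph{least-squares} (LS) filters of
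a fixed degree $p$, where $n\le p<N_1$. For these, $e(N)$ is the coefficient of
degree $n$ in the degree-$p$ polynomial fitted to the window, with time measured
from the center of the window. Unless we specify LS filters, $\mathbf{v}(N)$ is
arbitrary.

\subsection{The \surde{} Cost}

Put
\begin{equation}
  r\triangleq\sum_{j=0}^{N_0-1}y^{(n)}_{k-j},\qquad
  \tau(N)\triangleq\Cov\{e(N),r\}.
\end{equation}
In~\cite{murin2026} these are written $\mathbf{s}^T\mathbf{y}_k(N)$ and
$\mathbf{v}(N)^T\mathsf{Q}_w^{(N)}\mathbf{s}$. By~\eqref{eq:constant}, the
\emph{pilot} $u\triangleq r/N_0$ has mean $\theta$. Hard-combining \surde{}
selects a length $\hat N\in\cN$ that minimizes
\begin{equation}
  \cost(N)=N_0\,e(N)^2+2\tau(N)-2e(N)\,r.
  \label{eq:cost}
\end{equation}

\begin{remark}[Conventions]
The vector $\mathbf{s}$ of~\cite{murin2026} sums the first $N_0$ rows of a
difference matrix. We count rows from the newest sample, so that they are the
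differences appearing in~\eqref{eq:constant}. That condition is introduced
in~\cite{murin2026} as an approximation and then used as an equality, in the
unbiasedness theorem on which the oracle inequality rests. If it is dropped,
Theorems~\ref{thm:oracle} and~\ref{thm:ls} remain true for the target
$\theta=\E\{u\}$, the average of the last $N_0$ derivative values.
\end{remark}

\section{Oracle Inequality for \sure{} Selection}
\label{sec:oracle}

\subsection{Setup and Notation}

Let $N^*$ minimize $R$, and write $R^*=R(N^*)$. As in~\cite{murin2026},
$R(\hat N)$ is the deterministic function $R$ evaluated at the random length
$\hat N$, and
\begin{equation}
  \xi(N)\triangleq\cost(N)-\E\{\cost(N)\},\qquad
  \Vb\triangleq\max\bigl\{V(N_1),\dots,V(N_K),\Var\{r\}\bigr\}.
\end{equation}
We assume $K\ge2$ and $\Vb>0$, since otherwise $R(\hat N)=R^*$. The biases enter
the constants through
\begin{equation}
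  \beta\triangleq\min_{N}|b(N)|,\qquad
  \kappa\triangleq\max_{N:\,|b(N)|>\beta}\frac{|b(N)|+\beta}{|b(N)|-\beta},\qquad
  \rho\triangleq\max_{N}\frac{|b(N)|}{\sqrt{\Vb}},
\end{equation}
with $\kappa=1$ if all absolute biases are equal. Thus $1\le\kappa<\infty$, and
$\kappa$ does not depend on the noise.

\subsection{The Oracle Inequality}

\begin{theorem}[{Oracle inequality of~\cite[Thm.~2]{murin2026}, with explicit constants}]
\label{thm:oracle}
For every bank of linear filters, $R(\hat N)\le R^*+2\max_{N}|\xi(N)|$. For each
$\delta\in(0,1)$, the bound
\begin{equation}
  R(\hat N)\le R^*+C_3\Vb\sqrt{\log(2K/\delta)}+C_4\Vb\log(2K/\delta)
  \label{eq:prob}
\end{equation}
holds with probability at least $1-\delta$, and
\begin{equation}
  \E\{R(\hat N)\}\le R^*+C_5\Vb\sqrt{\log K}.
  \label{eq:mean}
\end{equation}
Either of the following sets of constants may be used:
\begin{align}
  &C_3=9\kappa,\qquad C_4=64\kappa,\qquad C_5=2+256\kappa\sqrt{\log(k+1)};
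  \label{eq:first_set}\\
  &C_3=C_5=2+32\rho,\qquad\text{any }C_4\ge0.
  \label{eq:second_set}
\end{align}
\end{theorem}

\begin{proof}
Appendix~\ref{app:oracle} gives the complete argument.
\end{proof}

\begin{remark}[What the constants depend on]
\label{rem:constants}
In~\cite{murin2026} the constants may depend on $N_0$, on
$\max_N\lVert\mathbf{v}(N)\rVert$ and on the signal. The
set~\eqref{eq:first_set} involves neither $\delta$ nor the noise. For LS filters,
replacing $\kappa$ by its maximum over the finitely many candidate sets that fit
in the record makes it a function of the signal alone, so that requirement is met.

The value of $C_5$ in~\eqref{eq:first_set} uses the length of the signal: behind
it lies a remainder $O(\kappa\Vb\log K)$ and the bound $K\le k+1$. The
set~\eqref{eq:second_set} gives the rate $\sqrt{\log K}$ uniformly in $k$, but
depends on the noise level. For arbitrary filters one cannot dispense with both
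dependences (Appendix~\ref{app:examples}). For LS filters one can
(Theorem~\ref{thm:ls}).
\end{remark}

\begin{remark}[The default choice of $N_0$]
\label{rem:default}
The value recommended in~\cite{murin2026} is $N_0=N_1-n$.
Then~\eqref{eq:constant} says that the last $N_1$ signal samples lie on a
polynomial of degree at most $n$ whose coefficient of degree $n$ is $\theta$. An
LS fit reproduces this polynomial, so $b(N_1)=0$ and $\kappa=1$. In this case
\eqref{eq:prob} holds with the absolute constants $C_3=9$ and $C_4=64$.
\end{remark}

\subsection{Comparison with the Original Proof}

The proof in~\cite{murin2026} derives~\eqref{eq:prob} and~\eqref{eq:mean} from
the first assertion of the theorem, and so has to bound the quadratic
fluctuations $\xi(N)$. It splits them into two Wiener chaoses, bounds the
variance of each part, and applies the Hanson--Wright inequality. A union bound
and the integration of a tail with two regimes follow. The variance bound
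in~\cite[Lemma~1]{murin2026} has a term linear in $\Vb$, which is later treated
as a multiple of $\Vb^2$. The constants produced by that argument therefore
depend on the noise level, as those in~\eqref{eq:second_set} do.

We never estimate $\xi(N)$. Instead we rewrite~\eqref{eq:cost} as
\begin{equation}
  \cost(N)=N_0\bigl(e(N)-u\bigr)^2+2\tau(N)-N_0u^2,
  \label{eq:square}
\end{equation}
where the last term is the same for all candidates. We compare $\hat N$ with the
least biased filter, and take a square root before using any probability. This
removes the chaos decomposition, the variance lemma and the Hanson--Wright
inequality. What remains is a union bound over $K$ Gaussian variables.

\subsection{Least-Squares Banks}

The outputs of LS filters on nested windows are strongly dependent, and a union
bound overestimates their maximum. Replacing it by a maximal inequality
strengthens~\eqref{eq:mean}.

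\begin{theorem}[A remainder independent of $K$]
\label{thm:ls}
For LS filters of degree $p$ there is a constant $C(p)$, depending only on $p$,
such that
\begin{equation}
  \E\{R(\hat N)\}\le R^*+C(p)\,N_0\,\kappa\,\Vb .
\end{equation}
In particular, \eqref{eq:mean} holds with $C_5=2C(p)N_0\kappa$, whatever the
record length and the noise covariance.
\end{theorem}

\begin{proof}
The maximal inequality is established in Appendix~\ref{app:ls}.
\end{proof}

By Remark~\ref{rem:default}, this remainder is also independent of the signal
when $N_0=N_1-n$.

\subsection{Soft Combining}

Identity~\eqref{eq:square} also handles the average
$e_{\mathrm{soft}}=\sum_N\pi(N)e(N)$ with probability weights
$\pi(N)\propto\exp(-\cost(N)/T)$, $T>0$, which minimize the objective
in~\cite[Eq.~(20)]{murin2026}. Choose $N^\circ$ with $|b(N^\circ)|=\beta$. We have
$\cost(N)-\cost(N^\circ)\le T\log(1/\pi(N))$, and the entropy of $\pi$ is at most
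$\log K$. Hence $\sum_N\pi(N)\cost(N)\le\cost(N^\circ)+T\log K$.
By~\eqref{eq:square}, convexity and $|\tau(N)|\le\Vb$,
\[
  (e_{\mathrm{soft}}-u)^2\le\bigl(e(N^\circ)-u\bigr)^2+4\Vb+(T/N_0)\log K .
\]
The right side has mean at most $\beta^2+a$, where $a=8\Vb+(T/N_0)\log K$. Thus
$\rms{e_{\mathrm{soft}}-\theta}\le\sqrt{\beta^2+a}+\sqrt{\Vb}$. The square of
this bound is at most $\beta^2+2\beta\sqrt{\Vb}+2a+2\Vb$, so
\begin{equation}
  \E\{(e_{\mathrm{soft}}-\theta)^2\}\le R^*+(18+2\rho)\Vb+2(T/N_0)\log K .
\end{equation}
For $T=O(N_0\Vb/\sqrt{\log K})$, which includes the temperature chosen
in~\cite{murin2026}, the remainder is $O((\rho+\sqrt{\log K})\Vb)$. This recovers
the rate stated there for soft combining. We make no claim about the particular
constants in~\cite[Eqs.~(22)--(23)]{murin2026}, which that paper takes from the
aggregation literature.

\section{Conclusion}
\label{sec:conclusion}

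The oracle inequality for \surde{} holds because the selected estimate is almost
the closest to an unbiased pilot. Our proof of~\eqref{eq:prob}
and~\eqref{eq:mean} uses nothing about the Stein correction except
$|\tau(N)|\le\Vb$, so both bounds would survive if the correction were omitted.
Measuring its benefit would require a remainder smaller than $\Vb$, and it
remains to determine for which signals such a remainder is possible.

\appendix
\numberwithin{equation}{section}

\section{Proof of Thm.~\ref{thm:oracle}}
\label{app:oracle}

Write $\Delta=R(\hat N)-R^*\ge0$. Since
$\E\{e(N)r\}=N_0\theta\,\E\{e(N)\}+\tau(N)$, we have
$\E\{\cost(N)\}=N_0(R(N)-\theta^2)$. Hence $\cost(\hat N)\le\cost(N^*)$ reads
$N_0\Delta\le\xi(N^*)-\xi(\hat N)$, which gives the first assertion because
$N_0\ge1$.

For the other two, divide the observations by $\sqrt{\Vb}$. This leaves $\hat N$,
$\kappa$, $\rho$ and $\Delta/\Vb$ unchanged, so we may assume $\Vb=1$.

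\medskip
\noindent\textbf{1) Bias of the Selected Filter:}
The variable $D_N=e(N)-u-b(N)$ is a centered Gaussian with standard deviation at
most $2$, and $|\tau(N)|\le1$ by Cauchy--Schwarz. Put $M=\max_N|D_N|$, and choose
$N^\circ$ with $|b(N^\circ)|=\beta$. By~\eqref{eq:square}, the inequality
$\cost(\hat N)\le\cost(N^\circ)$ implies
\[
  \bigl(b(\hat N)+D_{\hat N}\bigr)^2
  \le\bigl(b(N^\circ)+D_{N^\circ}\bigr)^2+4\le(\beta+M+2)^2 .
\]
Taking square roots and using the triangle inequality, we get
\begin{equation}
  0\le|b(\hat N)|-\beta\le W\triangleq2M+2 .
\end{equation}

\noindent\textbf{2) From Bias to Risk:}
We have $V(\hat N)\le1$ and $R^*\ge\beta^2$. By the definitions of $\kappa$ and
$\rho$,
\begin{equation}
  \Delta\le1+\bigl(|b(\hat N)|+\beta\bigr)\bigl(|b(\hat N)|-\beta\bigr)
  \le1+\min\{\kappa W^2,\;2\rho W\}.
  \label{eq:pathwise}
\end{equation}

\noindent\textbf{3) Gaussian Tail:}
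A union bound gives $\Pr(M>t)\le2K\exp(-t^2/8)$ for $t>0$. Let
$L=\log(2K/\delta)>1$. Since $W^2\le8+8M^2$,
\begin{equation}
  \Pr\bigl(W^2>8+64L\bigr)\le\delta .
  \label{eq:tail}
\end{equation}
Outside this event, \eqref{eq:pathwise} gives both $\Delta\le9\kappa+64\kappa L$
and $\Delta\le1+17\rho\sqrt{L}$. This proves~\eqref{eq:prob} with either set of
constants. Setting $\delta=\exp(-t)$ in~\eqref{eq:tail} and integrating over
$t>0$ yields $\E\{W^2\}\le72+64\log(2K)\le256\log K$, and so
$\E\{W\}\le16\sqrt{\log K}$. By~\eqref{eq:pathwise},
\[
  \E\{\Delta\}\le1+\min\bigl\{256\kappa\log K,\;32\rho\sqrt{\log K}\bigr\}.
\]
As $1\le2\sqrt{\log K}$ and $K\le k+1$, this proves~\eqref{eq:mean} with either
set of constants. \qed

\section{Proof of Thm.~\ref{thm:ls}}
\label{app:ls}

Again let $\Vb=1$. Write $Z_N=e(N)-\E\{e(N)\}=\sum_{j=0}^{N-1}v_jw_{k-j}$, where
the coefficients $v_j$ depend on $N$. We have
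$\rms{M}\le1+\rms{\max_N|Z_N|}$. By~\eqref{eq:pathwise}, it is enough to bound
the last norm by $\sqrt{N_0}$ times a constant depending only on $p$.

\medskip
\noindent\textbf{1) Size of the Coefficients:}
Put $t_j=((N-1)/2-j)/N$, $\boldsymbol{\phi}(t)=[1,t,\dots,t^p]^T$ and
$\mathsf{G}_N=N^{-1}\sum_{j=0}^{N-1}\boldsymbol{\phi}(t_j)\boldsymbol{\phi}(t_j)^T$.
The normal equations give
\[
  v_j=N^{-n-1}\bigl[\mathsf{G}_N^{-1}\boldsymbol{\phi}(t_j)\bigr]_{n+1}.
\]
The matrices $\mathsf{G}_N$, $N>p$, are invertible and converge to the invertible
matrix $\int_{-1/2}^{1/2}\boldsymbol{\phi}\boldsymbol{\phi}^T\,dt$, so their
inverses are bounded. Hence $|v_j|\le AN^{-n-1}/n!$ for some $A$ depending only
on $p$.

\medskip
\noindent\textbf{2) Division by the Pilot Filter:}
Let $z$ denote a delay of one sample. The filter producing $r$ is
\[
  s(z)=\sum_i s_iz^i=(1-z)^{n-1}(1-z^{N_0})/n!,
\]
of degree $d=N_0+n-1\le pN_0$. Write $\sum_jv_jz^j=q(z)s(z)+h(z)$ with
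$\deg h<d$. The quotient of a polynomial $\sum_{j<N}f_jz^j$ by $1-z^\ell$ has
coefficients $-\sum_{i\ge1}f_{j+i\ell}$, each at most $N\max_j|f_j|$ in absolute
value. We obtain $q$ by $n$ such divisions and a multiplication by $n!$, so
$|q_j|\le A/N$.

Extend $\{w_j\}$ to a stationary Gaussian process indexed by all integers, and put
$S_j=\sum_is_iw_{k-j-i}$. This sequence is stationary, with variance
$\Var\{r\}\le1$. The division gives $Z_N=X_N+Y_N$, where
\[
  X_N=\sum_{j=0}^{N-1}q_jS_j,\qquad Y_N=\sum_{j=0}^{d-1}h_jw_{k-j}.
\]

\noindent\textbf{3) The Two Maxima:}
Wiener's dominated ergodic theorem~\cite{wiener1939} (see
also~\cite[Ch.~1]{krengel1985}) states that, for any strictly stationary
square-integrable sequence $(S_j)_{j\ge0}$, the variable
$S^\sharp=\sup_{N\ge1}N^{-1}\sum_{j=0}^{N-1}|S_j|$ satisfies
$\rms{S^\sharp}\le2\rms{S_0}$. Since $|X_N|\le AS^\sharp$, we get
$\rms{\max_N|X_N|}\le2A$.

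For $N\in\cN$ it follows that $\rms{Y_N}\le\rms{Z_N}+\rms{X_N}\le1+2A$. Every
$Y_N$ lies in the span of $w_k,\dots,w_{k-d+1}$. Let $g_1,\dots,g_m$, $m\le d$,
be an orthonormal basis of that span in $L^2$. By Cauchy--Schwarz,
$|Y_N|\le(1+2A)(\sum_ig_i^2)^{1/2}$ for all $N\in\cN$. Therefore
\[
  \rms{\max\nolimits_N|Z_N|}\le2A+(1+2A)\sqrt{pN_0},
\]
which is the required bound. \qed

\section{Examples for Remark~\ref{rem:constants}}
\label{app:examples}

Take $n=N_0=1$, $k=2K+1$, white noise of variance $\sigma^2/2$, and
$x_k=x_{k-1}$. For $1\le j\le K$, let the $j$-th estimate be the delayed
difference $e_j=y_{k-2j}-y_{k-2j-1}$, a filter of length $2j+2$. Then $\theta=0$,
$\Vb=\sigma^2$ and $\tau=0$. Moreover, $u=\sigma g_0$ and $e_j=b_j+\sigma g_j$,
where $g_0,\dots,g_K$ are independent standard Gaussians and the signal can be
chosen to give any biases $b_j$. By~\eqref{eq:square}, \surde{} selects the
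estimate nearest to $u$.

\medskip
\noindent\textbf{Many Candidates:}
Let $b_1=0$, $b_2=\dots=b_K=1$ and $\sigma^2=1/\log K$. Condition on $g_0$ and
$g_1$, which are almost surely distinct. Each $e_j$ with $j\ge2$ is then nearer
to $u$ than $e_1$, independently, with probability
\[
  \Pr\bigl(|g_j+\sqrt{\log K}-g_0|<|g_1-g_0|\;\big|\;g_0,g_1\bigr)=K^{-1/2+o(1)}
  \qquad(K\to\infty).
\]
The conditional probability that none is nearer tends to zero. By dominated
convergence, $\E\{\Delta\}\to1=\Vb\log K$. Hence~\eqref{eq:mean} requires
$C_5\ge(1-o(1))\sqrt{\log K}$, although $N_0$, $\kappa$, the largest bias and the
filter norms stay fixed. Both values of $C_5$ in Theorem~\ref{thm:oracle} have
exactly this order here.

\medskip
\noindent\textbf{Nearly Equal Biases:}
Let $K=2$, $b_1=1$ and $b_2=1+\sigma$. As $\sigma\to0$, the probability of
selecting the second filter tends to $\Pr(g_1-g_2>1)>0$, and on that event
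$\Delta\ge2\sigma$. Hence $C_5$ must be at least of order $1/\sigma$, which is
the order of both $\kappa$ and $\rho$.

\end{document}
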